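# Why the Martingale Difference Divergence Matrix Rarely Overcounts Factors: Error Rates for the Ratio Estimator Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The number of factors in a time series is often estimated from the smallest ratio of consecutive eigenvalues of a dependence matrix. In published simulations this rule can work much better with the martingale difference divergence matrix (MDDM) than with autocovariances, even for linear Gaussian data. This article gives an explanation. We consider a factor model of fixed dimension $p$ with iid Gaussian noise. All factors are detectable at the $k$ lags used, and the search extends beyond their true number. For stationary ergodic factors with six moments, and conditionally on almost every factor path, the MDDM-based rule errs with probability $\exp\{-\Theta(n^{q/(2q+1)})\}$. Here $q=p$ if the lags enter one at a time and $q=kp$ if they enter jointly. The same rate holds unconditionally for Gaussian factors with bounded spectral density. By contrast, the autocovariance-based rule overcounts with at least polynomial probability. With one lag and the full search range, this probability is at least of order $n^{-1/2}$.

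## 1. Introduction

Most methods for reducing the dimension of a multivariate time series begin by counting factors. Information criteria (Bai and Ng 2002) require a penalty, and sequential tests require a level. The eigenvalue ratio rule of Lam, Yao, and Bathia (2011), Lam and Yao (2012), and Ahn and Horenstein (2013) requires only an upper limit for the search.

Lee and Shao (2018) applied this rule to the cumulative MDDM, a nonlinear replacement for the autocovariance-based matrix of Lam and Yao. Their first simulation uses a linear Gaussian model, for which they noted that the linear method might be expected to win. With one lag, however, the linear method overestimated the number of factors in 9% to 64% of the replications. The MDDM-based method did not overestimate once in 9000 runs. The known convergence rates do not account for this, since the null eigenvalues of both matrices are $O_p(n^{-1})$.

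In this article, we ask how the error probability of the ratio rule depends on the matrix to which it is applied. The two matrices belong to one family, obtained by raising the distance in the MDDM to a power $\alpha\in(0,2]$. The MDDM has $\alpha=1$ and the linear matrix has $\alpha=2$.

Our setting is a fixed-dimensional factor model with iid Gaussian noise, specified in Section 3. For $\alpha<2$, we show that the error probability given the factor path is stretched exponential, with exponent $n^{q/(2q+\alpha)}$. The upper and lower bounds agree up to a constant in the exponent. At $\alpha=2$, the error probability is at least polynomial. The exponent also gives one answer to a question left open in Remark 2 of Lee and Shao (2018): in this model, using the lags jointly is asymptotically more reliable than adding them pairwise.

Section 2 reviews the estimators. Section 3 states the results and discusses related work. Section 4 compares them with the published simulations, and Section 5 concludes. All proofs are in the Appendix.

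We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert space or operator norm, and $d_i(\cdot)$ for the $i$th largest singular value. A bar denotes an average over $t=1,\dots,n$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

## 2. Review of the Cumulative MDDM and the Ratio Estimator

For random vectors $V\in\mathbb R^p$ and $U\in\mathbb R^q$ with finite third moments, and for $0<\alpha\le 2$, put

$$\mathrm{MDDM}_\alpha(V|U)=-E\big[(V-EV)(V'-EV)^T|U-U'|^\alpha\big],$$

where $(V',U')$ is an independent copy of $(V,U)$. The case $\alpha=1$ is the matrix of Lee and Shao (2018), which extends the divergence of Shao and Zhang (2014). The exponent $\alpha$ is borrowed from Székely, Rizzo, and Bakirov (2007).

For $\alpha<2$, the null space of this matrix consists of the vectors $b$ with $E(b^TV|U)=E(b^TV)$. For $\alpha=2$, the matrix equals $2\,\mathrm{cov}(V,U)\mathrm{cov}(V,U)^T$.

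We observe $Y_{1-k},\dots,Y_n\in\mathbb R^p$ and write $\mathbf Y_t=(Y_{t-1}^T,\dots,Y_{t-k}^T)^T$.

**Definition 1.** The *pairwise* version uses the $k$ blocks $U_t^{(a)}=Y_{t-a}$, each of dimension $q=p$. The *joint* version uses the single block $U_t^{(1)}=\mathbf Y_t$, of dimension $q=kp$. In either case,

$$\Gamma=\sum_a\mathrm{MDDM}_\alpha(Y_t|U_t^{(a)}),\qquad \hat\Gamma=-\frac1{n^2}\sum_a\sum_{t,u=1}^n(Y_t-\bar Y)(Y_u-\bar Y)^T|U_t^{(a)}-U_u^{(a)}|^\alpha .$$

At $\alpha=2$ the two versions coincide, and $\Gamma$ is twice the Lam–Yao matrix

$$\mathcal L=\sum_{a=1}^k\mathrm{cov}(Y_t,Y_{t-a})\,\mathrm{cov}(Y_t,Y_{t-a})^T.$$

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the eigenvalues of $\hat\Gamma$. The ratio estimator with cap $R$ is

$$\arg\min_{1\le i\le R}\hat\lambda_{i+1}/\hat\lambda_i ,$$

with $0/0=1$ and any rule for ties. We denote it by $\hat s$ when $\alpha<2$ and by $\hat r$ when $\alpha=2$.

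## 3. Error Probability of the Ratio Estimator

The integers $k\ge1$ and $1\le s<R<p$ are fixed. We use the following conditions.

**(C1)** $Y_t=AX_t+\epsilon_t$, where $A$ is a $p\times s$ matrix of rank $s$. The process $X=(X_t)$ is strictly stationary and ergodic, with mean zero and $E|X_t|^6<\infty$. The $\epsilon_t$ are iid $N(0,\Sigma)$, with $\Sigma$ nonsingular, and are independent of $X$.

**(C2)** $\mathrm{rank}(\Gamma)=s$.

**(C2′)** $\mathrm{rank}(\mathcal L)=s$.

The last two conditions say that every factor is detectable at the lags used. Condition (C2′) implies (C2), and the two are equivalent for Gaussian factors. We write $P_X$ for probability conditional on the whole factor path.

### 3.1. The MDDM-Based Estimator

**Theorem 1.** *Let $0<\alpha<2$, let (C1) and (C2) hold, and put $D=n^{q/(2q+\alpha)}$.*

*(i) There are constants $c,C>0$ such that, almost surely, for all large $n$,*

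$$e^{-CD}\le P_X(\hat s>s)\le e^{-cD},\qquad P_X(\hat s<s)\le e^{-cn}.$$

*(ii) If $X$ is Gaussian with a bounded spectral density, the same bounds hold for the unconditional probabilities.*

Part (i) allows nonlinear factors and assumes no mixing. The rate comes from the behavior of the null eigenvalues.

**Proposition 1.** *Under the conditions of Theorem 1(i), almost surely, for all large $n$:*

1. $P_X(\hat\lambda_{s+1}>x/n)\le Ce^{-cx}+e^{-cn}$ *for all $x>0$;*
2. $P_X\{\hat\lambda_p\le c(D/n)^2\}\le e^{-cD}$;
3. $P_X\{\hat\lambda_{R+1}\le C(D/n)^2\}\ge e^{-CD}$.

**Remark 1.** The exponent has an informal explanation. An overcount occurs when the eigenvalues take three sizes, namely $1$, $x/n$ and $(x/n)^2$. Raising a null eigenvalue to $x/n$ has probability about $e^{-x}$. Lowering $n\hat\lambda_{R+1}$ to $\varepsilon=x^2/n$ requires the noise to cancel in about $\varepsilon^{-q/\alpha}$ separate regions of the regressor space. The two costs balance at $x=D$. For autocovariances, only a fixed number of sums need to cancel.

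### 3.2. The Autocovariance-Based Estimator

**Theorem 2.** *Let (C1) and (C2′) hold, and put $\kappa=(p-R)(kp-R)/2$. Then*

$$\liminf_{n\to\infty}n^{\kappa}P_X(\hat r>s)>0\ \text{ almost surely},\qquad \liminf_{n\to\infty}n^{\kappa}P(\hat r>s)>0 .$$

For $k=1$ and $R=p-1$ we have $\kappa=1/2$, whatever the dimension. The next statement follows from the two theorems and the Borel–Cantelli lemma.

**Corollary 1.** *Fix $\alpha<2$. Under (C1) and (C2), almost surely $\hat s=s$ for all large $n$. Under (C1) and (C2′), almost surely,*

$$P_X(\hat s\ne s)/P_X(\hat r\ne s)\to0 .$$

*If also $k\ge2$, the conditional error probability of the joint version is almost surely of smaller order than that of the pairwise version.*

### 3.3. Related Work and Practical Issues

Theorem 2 of Lee and Shao (2018) gives $\hat\lambda_j=O_p(n^{-1})$ for the null eigenvalues under $m$-dependence. It gives no lower bound on them, and so does not control the ratios that cause overcounts. Lam and Yao (2012) pointed out the same difficulty for the linear matrix.

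Later work has often changed the rule. Chang, Guo, and Yao (2015) and Xia, Xu, and Zhu (2015) add a ridge to the eigenvalues. Li, Wang, and Yao (2017) use a threshold derived from random matrix theory. Rolla and Giovannelli (2022) apply sequential tests to the MDDM components. We know of no earlier error rate for the unmodified rule applied to the MDDM.

Proposition 1 shows that the sample MDDM has a built-in floor, which plays the role of a ridge. Our claims concern the untuned rule only. A tuned rule can do better asymptotically: by Lemmas 1 and 2 below, counting the eigenvalues above a level $t_n\to0$ has conditional error probability at most $Ce^{-cnt_n}$.

Several ideas in the proofs have precedents. The exponent in Theorem 2 reflects the chance that a Gaussian matrix is nearly rank deficient (Edelman 1988). The link between small-ball probabilities and finite-dimensional approximation is due to Kuelbs and Li (1993). Fourier estimates for signed sums are used in discrepancy theory, for example by Hoberg and Rothvoss (2019). The additional difficulty here is that each noise term is both a response and, at later times, a regressor.

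## 4. Comparison With Published Simulations

Example 3 of Lee and Shao (2018) has three Gaussian ARMA factors and standard normal noise, so Theorems 1(ii) and 2 apply. Table 1 reproduces the overcount frequencies reported there for $k=1$ and $R=p-1$. We have run no new simulations.

**Table 1.** Frequency of $\hat r>3$ in 1000 replications, with $\sqrt n$ times the frequency in parentheses.

| | $n=300$ | $n=600$ | $n=1000$ |
|---|---|---|---|
| $p=5$ | 0.206 (3.6) | 0.128 (3.1) | 0.091 (2.9) |
| $p=10$ | 0.440 (7.6) | 0.287 (7.0) | 0.240 (7.6) |
| $p=20$ | 0.643 (11.1) | 0.479 (11.7) | 0.348 (11.0) |

The rescaled frequencies are nearly constant along each row, in agreement with $\kappa=1/2$. The frequency of $\hat s>3$ was zero in all nine settings. The errors of $\hat s$ were undercounts, and these had disappeared by $n=1000$.

Adding lags increases $\kappa$, but it leaves the exponent of the pairwise MDDM unchanged. This agrees with the report that the linear method is much more sensitive to the number of lags.

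## 5. Summary and Conclusion

In a factor model with iid Gaussian noise, the MDDM gives a more reliable ratio estimator than autocovariances do, even when there is no nonlinear dependence to detect. The reason is that its null eigenvalues can become small only through cancellation at many locations at once.

The results are for fixed $p$, and the constants in the exponents are not identified. The asymptotic advantage of the joint version may therefore be invisible at practical sample sizes. For the linear estimator we prove only a lower bound. Non-Gaussian noise and growing dimension remain to be studied.

## Appendix: Technical Details

### A.1. Preliminaries

**Hilbert space form.** Let $\alpha<2$. Regard the complex $L^2$ space of the measure $c_{q,\alpha}^{-1}|\omega|^{-q-\alpha}d\omega$ on $\mathbb R^q$ as a real Hilbert space, and put $\varphi(u)=e^{i\langle\cdot,u\rangle}-1$. By Lemma 1 of Székely, Rizzo, and Bakirov (2007), the constant can be chosen so that

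$$\|\varphi(u)-\varphi(v)\|^2=2|u-v|^\alpha .\tag{A.1}$$

Let $\Phi_t=\Phi(\mathbf Y_t)=(\varphi(U_t^{(a)}))_a$, an element of the direct sum over blocks. Define

$$Gb=n^{-1}\sum_{t=1}^n b^T(Y_t-\bar Y)\Phi_t .$$

Then $b^T\hat\Gamma b=\|Gb\|^2$ by (A.1), so $d_i:=d_i(G)=\hat\lambda_i^{1/2}$.

**Normalization.** Replacing $Y_t$ by $OY_t$, with $O$ invertible, changes each eigenvalue of $\hat\Gamma$ by at most a fixed factor. For $\alpha<2$ this follows by changing variables in $\omega$, and for $\alpha=2$ it is immediate. All comparisons of ratios below hold with an arbitrarily large fixed margin. We may therefore assume that $\Sigma=I$ and

$$Y_t=(W_t,\eta_t),\qquad W_t=X_t+\epsilon_t'\in\mathbb R^s,\qquad \eta_t\in\mathbb R^{p-s},$$

where $\epsilon_t=(\epsilon'_t,\eta_t)$. Let $G_2$ be the restriction of $G$ to the $\eta$-coordinates. The minimax principle gives $d_{s+1}\le\|G_2\|$.

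The pair $(X_t,\epsilon_t)$ is ergodic. By Fubini's theorem, its ergodic averages converge under $P_X$ for almost every $X$.

**Test functions.** For $f\in C_c^\infty(\mathbb R^q)$, write $f(u)=\int e^{i\langle\omega,u\rangle}\tilde f(\omega)d\omega$ and put $[f]^2=c_{q,\alpha}\int|\tilde f|^2|\omega|^{q+\alpha}d\omega$. By the Cauchy–Schwarz inequality,

$$\Big|n^{-1}\sum_t b^T(Y_t-\bar Y)f(U_t^{(a)})\Big|\le[f]\,\|Gb\| .\tag{A.2}$$

We call such an $f(U_t^{(a)})$ a test function.

By (C2), every nonzero linear combination of $W_t$ is correlated with some test function. Averaging that function over sign changes of the individual $\eta$-coordinates leaves the covariance unchanged. Hence there is a vector $F^0(\mathbf Y_t)$ of $s$ test functions, invariant under all these sign changes, for which $\Lambda_0=\mathrm{cov}(F^0(\mathbf Y_t),W_t)$ is invertible.

Fix $C_0>E|X_t|^2+E|Y_t|^2$ and put $T^0=n^{-1}\sum_tF^0(\mathbf Y_t)(W_t-\bar W)^T$. Define

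$$\Omega_n=\Big\{\sum_{t=1-k}^n(|X_t|^2+|Y_t|^2)\le C_0n,\quad \|T^0-\Lambda_0\|\le d_s(\Lambda_0)/2\Big\}.$$

On $\Omega_n$, (A.1) gives $\sum_t\|\Phi_t\|^2\le Cn$. Together with (A.2), this yields

$$\|G(b_1,0)\|\ge c|b_1|\ \ (b_1\in\mathbb R^s),\qquad c\le d_s\le d_1\le C .\tag{A.3}$$

**Lemma 1.** *Almost surely, $P_X(\Omega_n^c)\le e^{-cn}$ for all large $n$. In the setting of Theorem 1(ii), $P(\Omega_n^c)\le e^{-cn}$ for all large $n$.*

*Proof.* Under either law, $\zeta=(X_t,Y_t)_{1-k\le t\le n}$ is Gaussian, with covariance matrix bounded in norm uniformly in $n$. By Gaussian concentration (Ledoux 2001), a $Cn^{-1/2}$-Lipschitz function of $\zeta$ deviates from its median by more than $\delta$ with probability at most $2e^{-c\delta^2n}$.

This applies to $n^{-1/2}|\zeta|$. Since $F^0$ and its gradient are bounded, the entries of $T^0$ are $Cn^{-1/2}$-Lipschitz on the ball $|\zeta|^2\le C_0n$. Extend them outside the ball with the same Lipschitz constant. By the ergodic theorem, the medians converge to $(E|X_t|^2+E|Y_t|^2)^{1/2}$ and to the entries of $\Lambda_0$. The result follows. ∎

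### A.2. Upper Bounds in Theorem 1

The two lemmas of this subsection hold uniformly in $X$.

**Lemma 2.** *For all $x>0$, $P_X(\|G_2\|>x,\ \Omega_n)\le Ce^{-cnx^2}$.*

*Proof.* We use the argument of Pinelis (1994). Convexity of $\cosh\sqrt{\cdot}$ gives

$$\tfrac12(\cosh\|v+w\|+\cosh\|v-w\|)\le\cosh\|v\|\cosh\|w\| .$$

Hence $E\cosh\|v+\xi w\|\le e^{\|w\|^2/2}\cosh\|v\|$ for a standard normal $\xi$.

Let $\xi_t$ be a coordinate of $\eta_t$, and put $M_t=\sum_{u\le t}\xi_u\Phi_u$. Since $\Phi_t$ is predictable,

$$\cosh(\theta\|M_t\|)\exp\Big(-\tfrac{\theta^2}{2}\sum_{u\le t}\|\Phi_u\|^2\Big)$$

is a supermartingale for every $\theta>0$. Optimizing over $\theta$ gives $P_X(\|M_n\|>nx,\Omega_n)\le2e^{-cnx^2}$.

The corresponding column of $G_2$ is $M_n/n-\bar\xi\,\bar\Phi$. On $\Omega_n$ we have $\|\bar\Phi\|\le C$, and $\bar\xi$ is $N(0,1/n)$. A union bound over the columns finishes the proof. ∎

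**Lemma 3.** *There is $c_1>0$ such that $P_X(d_p\le c_1D/n,\ \Omega_n)\le e^{-cD}$ for all large $n$.*

*Proof.* Let $b=(b_1,b_2)$ be a unit vector. By (A.3) and Lemma 2, outside an event of probability $Ce^{-cn}$ we have $\|Gb\|\ge c$ on $\Omega_n$ whenever $|b_2|<1/2$. It remains to treat $|b_2|\ge1/2$.

*Step 1: local sums.* Let $h=1/\lceil D^{1/q}\rceil$, and divide $[1,2]^q$ into $J=h^{-q}\asymp D$ cubes of side $h$. Fix $g\in C_c^\infty((0,1)^q)$ with $0\le g\le1$ and $g=1$ on $[1/4,3/4]^q$. Place a rescaled copy of $g$ in the $j$th cube. Let $f_j$ be the sum of its images under reversal of the whole $\eta$-part of any of the lags in $U_t:=U_t^{(1)}$. All these bumps have disjoint supports.

We have $|\omega|^{q+\alpha}\le h^{-q-\alpha}(1+|h\omega|^2)^{q+1}$. The last factor is the symbol of a differential operator, so cross terms between disjoint bumps vanish. Plancherel's theorem therefore gives

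$$\Big[\sum_j\beta_jf_j\Big]^2\le Ch^{-\alpha}\sum_j\beta_j^2 .$$

Put $S_j(b,\mu)=\sum_t(b^TY_t-\mu)f_j(U_t)$. Applying (A.2) with $\beta_j=S_j(b,b^T\bar Y)$ yields

$$n^2\|Gb\|^2\ge ch^\alpha\sum_jS_j(b,b^T\bar Y)^2 .\tag{A.4}$$

*Step 2: every cube is visited often.* Fix $(b,\mu)$. Let $N_j$ count the times $t$ with $f_j(U_t)=1$ and $|b_2^T\eta_t|\ge1/2$.

We may assume that $\sum|X_t|^2\le C_0n$, since otherwise $\Omega_n$ is empty. Then at least $cn$ multiples $t$ of $k+1$ satisfy $\max_{1\le a\le k}|X_{t-a}|\le C$. Given $X$, these times contribute to $N_j$ independently, each with probability at least $c/J$. Chernoff's bound gives

$$P_X\big(\min_jN_j<cn/J\big)\le Je^{-cn/J}\le e^{-D}$$

for large $n$, because $n/J\asymp D^{1+\alpha/q}$.

*Step 3: random signs.* Write $\eta_t=\sigma_t\eta_t^+$, where $\sigma_t$ is the sign of the first coordinate of $\eta_t$. Condition on $X$, $W$ and $\eta^+$. This fixes every $f_j(U_t)$ and every $N_j$, while the $\sigma_t$ remain independent and uniform. The sums $S_j$ involve disjoint sets of signs, so they are conditionally independent.

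A random signed sum with $N$ coefficients of modulus at least $1/2$ lies in a given open interval of length one with probability at most $N^{-1/2}$ (Erdős 1945). Suppose that $\min_jN_j\ge cn/J$. For a small fixed $\delta$ and large $n$, each event $|S_j|\le\delta\sqrt{n/J}$ then has conditional probability at most $1/16$. At least half of these events occur with probability at most $2^J16^{-J/2}=2^{-J}$. Otherwise $\sum_jS_j^2\ge\delta^2n/2$.

*Step 4: uniformity.* On $\Omega_n$ we have $|b^T\bar Y|\le C$, and $(\sum_jS_j^2)^{1/2}$ is $Cn$-Lipschitz in $(b,\mu)$. Apply Steps 2 and 3 on a $1/n$-net of at most $Cn^{p+1}$ pairs $(b,\mu)$. Outside an event of probability $e^{-cD}$, the sum in (A.4) is at least $cn$ for all admissible $b$. Since $nh^\alpha\asymp D^2$, the lemma follows. ∎

**Proof of the upper bounds.** On $\Omega_n$, (A.3) gives $d_{i+1}/d_i\ge c$ for $i<s$, and $d_{s+1}/d_s\le C\|G_2\|$. An undercount therefore requires $\|G_2\|$ to exceed a fixed constant. Lemmas 1 and 2 bound its probability by $e^{-cn}$.

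Next suppose that $\Omega_n$ occurs, that $\|G_2\|\le\delta\sqrt{D/n}$, and that $d_p>c_1D/n$. Then

$$\frac{d_{s+1}}{d_s}\le C\delta\sqrt{D/n},\qquad \frac{d_{i+1}}{d_i}\ge\frac{d_p}{d_{s+1}}\ge\frac{c_1}{\delta}\sqrt{D/n}\quad(i>s).$$

For a small fixed $\delta$ this forces $\hat s=s$. By Lemmas 1–3, the three events hold together with probability at least $1-e^{-cD}$. For part (ii), integrate Lemmas 2 and 3 over $X$ and use the second statement of Lemma 1. ∎

### A.3. Lower Bound in Theorem 1

**Lemma 4.** *Let $w_1,\dots,w_N$ lie in the unit ball of a real Hilbert space. Suppose that, for every integer $J\ge1$, they all lie within squared distance $C_1J^{-\alpha/q}$ of a subspace of dimension at most $C_1J$. Let $\sigma_t$ be independent uniform signs, and put $m=N^{q/(2q+\alpha)}$. Then*

$$P\Big(\Big\|\sum_t\sigma_tw_t\Big\|\le Cm\Big)\ge e^{-Cm},$$

*where $C$ depends only on $C_1$, $q$ and $\alpha$.*

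*Proof.* The claim is trivial for bounded $N$, so let $N$ be large. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the Gram matrix of the $w_t$. The hypothesis gives $\sum_{j>C_1J}\mu_j\le C_1NJ^{-\alpha/q}$, and hence $\mu_j\le CNj^{-1-\alpha/q}$. Since $N/m=m^{1+\alpha/q}$, every $\tau\ge m$ satisfies

$$\sum_j\log(1+2\mu_j/\tau)\le\sum_j\log\{1+C(m/j)^{1+\alpha/q}\}\le C_2m .$$

Take $\tau=(C_2+2)m$ and $M=\sum_t\sigma_tw_t$. Let $(\gamma_t)$ be a centered Gaussian vector with covariances $\langle w_t,w_u\rangle/\tau$. Since $\cos x\ge e^{-x^2}$ for $|x|\le1$,

$$\begin{aligned}Ee^{-\|M\|^2/(2\tau)}=E\prod_t\cos\gamma_t&\ge Ee^{-\sum_t\gamma_t^2}-2P(\max_t|\gamma_t|>1)\\&\ge e^{-C_2m/2}-4Ne^{-\tau/2}.\end{aligned}$$

It follows that

$$P(\|M\|\le\tau)\ge e^{-C_2m/2}-(4N+1)e^{-\tau/2}\ge\tfrac12e^{-C_2m/2}.\qquad∎$$

Split $\eta_t=(H_t,V_t)$, with $H_t\in\mathbb R^{R-s}$ and $V_t\in\mathbb R^{p-R}$, and put $Z_t=(W_t,H_t)$. From now on, write $V_t=\sigma_tV_t^+$, where $\sigma_t$ is the sign of the first coordinate of $V_t$. Let $\mathcal G$ be generated by $X$, $Z$ and $V^+$. The event

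$$\mathcal B_n=\Big\{\sum_{t=1-k}^n|Y_t|^6\le(E|Y_1|^6+1)n\Big\}$$

belongs to $\mathcal G$. On it, $d_1\le C$ and $\|\bar\Phi\|\le C$.

**Lemma 5.** *There is $C_3$ such that $P(d_{R+1}\le C_3D/n\mid\mathcal G)\ge e^{-C_3D}$ on $\mathcal B_n$.*

*Proof.* Put $\Psi=(1,\Phi)$ and $M=\sum_{t=1}^nV_t\otimes\Psi(\mathbf Y_t)$. The restriction of $G$ to the $V$-coordinates has norm at most $C\|M\|/n$, and this norm bounds $d_{R+1}$.

Given $\mathcal G$, the $t$th term of $M$ is a function of $\sigma_{t-k},\dots,\sigma_t$. Expand it as a multilinear polynomial in these signs. Every monomial contains $\sigma_t$, and its indices have distinct residues modulo $k+1$. Assign each monomial to its index of largest residue. Collecting terms gives

$$M=\sum_{u=1-k}^n\sigma_uw_u ,$$

where $w_u$ is determined by $\mathcal G$ and by the signs whose residue is smaller than that of $u$.

Let $\rho_u=1+\max\{|Y_t|:|t-u|\le k,\ 1-k\le t\le n\}$, which is $\mathcal G$-measurable. The vector $w_u$ is a linear combination of vectors $v\otimes\Psi(y)$ with $|v|\le\rho_u$ and $|y|\le C\rho_u$. The absolute values of the coefficients sum to at most $C$.

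For $i\ge0$, say that $u$ has class $i$ if $2^{i-1}<\rho_u\le2^i$. Cover the ball of radius $C2^i$ in $\mathbb R^q$ by $CJ$ balls of radius $2^iJ^{-1/q}$. Consider the span of the constant feature and the features $\varphi$ of the centers, in each block, tensored with $\mathbb R^{p-R}$. It has dimension at most $CJ$. By (A.1), the vectors $w_u/(C4^i)$ of class $i$ therefore satisfy the hypothesis of Lemma 4, with $C_1$ independent of $i$.

On $\mathcal B_n$, class $i$ has $N_i\le Cn2^{-6i}$ members. Since $q\ge p\ge3$, we have $q/(2q+\alpha)>3/8$. Thus

$$N_i^{q/(2q+\alpha)}\le CD2^{-9i/4}.$$

Reveal the signs in increasing order of residue. At each residue, apply Lemma 4 conditionally to each nonempty class. With conditional probability at least $\exp(-CD\sum_i2^{-9i/4})$, we obtain

$$\|M\|\le CD\sum_i4^i2^{-9i/4}\le CD .\qquad∎$$

**Lemma 6.** *For every $K>0$ there are a constant $C_K$ and $\mathcal G$-measurable events $\mathcal A_n\subset\mathcal B_n$ on which $d_R\ge K\sqrt{D/n}$. Almost surely, $P_X(\mathcal A_n)\ge e^{-C_KD}$ for all large $n$.*

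*Proof.* Let $F^1(\mathbf Y_t)=H_{t-1}\chi(|U_t^{(1)}|^2)$, where $\chi\in C_c^\infty(\mathbb R)$ and $\chi(0)>0$. By sign symmetry, $F^1$ is uncorrelated with $W_t$ and with $F^0$. Its covariance matrix $\Lambda_1$ is nonsingular.

Stack $F^0$ and $F^1$ into $F$, and put

$$T=n^{-1}\sum_tF(\mathbf Y_t)(Z_t-\bar Z)^T .$$

This $R\times R$ matrix is $\mathcal G$-measurable, and (A.2) gives $d_R\ge c\,d_R(T)$.

Let $\theta=K'\sqrt{D/n}$, with $K'$ to be chosen. Given $X$, define a law $Q$ by the recursion

$$H_t=\xi_t+\theta F^1(\mathbf Y_t),\qquad 1\le t\le n,$$

where the $\xi_t$ are iid standard normal and all other coordinates are generated as before. Since $F^1$ is bounded, the Kullback–Leibler divergence of $Q$ from $P_X$ is at most $Cn\theta^2=CK'^2D$.

Under $Q$, the path is uniformly within $C\theta$ of the path with $\xi_t$ in place of $H_t$, which has law $P_X$. Moreover,

$$n^{-1}\sum_tF(\mathbf Y_t)(\xi_t-\bar\xi)^T=O_p(n^{-1/2})=o_p(\theta),$$

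because $F(\mathbf Y_t)$ is bounded and predictable. Since $F$ is also Lipschitz, the ergodic theorem gives $Q(\mathcal B_n)\to1$ and

$$T\,\mathrm{diag}(I_s,\theta^{-1}I_{R-s})\to\mathrm{diag}(\Lambda_0,\Lambda_1)\quad\text{in }Q\text{-probability}.$$

Hence $\mathcal A_n=\mathcal B_n\cap\{d_R(T)\ge c\theta\}$ has $Q$-probability tending to one, for some $c$ independent of $K'$. Choose $K'$ so that $d_R\ge K\sqrt{D/n}$ on $\mathcal A_n$. The entropy inequality

$$Q(\mathcal A_n)\log\{1/P_X(\mathcal A_n)\}\le \mathrm{KL}(Q\|P_X)+\log2$$

completes the proof. ∎

**Proof of the lower bound.** By Lemmas 5 and 6, the event $\mathcal A_n\cap\{d_{R+1}\le C_3D/n\}$ has $P_X$-probability at least $e^{-(C_K+C_3)D}$. On this event,

$$\frac{d_{R+1}}{d_R}\le\frac{C_3}{K}\sqrt{D/n},\qquad\frac{d_{s+1}}{d_s}\ge\frac{d_R}{d_1}\ge cK\sqrt{D/n},$$

where $c$ and $C_3$ do not depend on $K$. For large $K$ this forces $\hat s\ne s$. Undercounts have probability at most $e^{-cn}$, so $P_X(\hat s>s)\ge e^{-CD}$. Taking expectations gives the lower bound in part (ii). ∎

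**Proof of Proposition 1.** The first claim follows from Lemmas 1 and 2, and the second from Lemmas 1 and 3. The third follows from Lemma 5, since $P_X(\mathcal B_n)\to1$ almost surely. ∎

### A.4. Proof of Theorem 2

Keep the splitting $Y_t=(Z_t,V_t)$ and $Z_t=(W_t,H_t)$. Boldface denotes the vector of $k$ lags. We have $\hat\Gamma=2n^{-2}S^TS$, where

$$S=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}-n\bar{\mathbf V}\bar V^T\end{pmatrix},$$

$$S_{11}=\sum_t\mathbf Z_t(Z_t-\bar Z)^T,\qquad S_{12}=\sum_t(\mathbf Z_t-\bar{\mathbf Z})V_t^T,$$

$$S_{21}=\sum_t\mathbf V_t(Z_t-\bar Z)^T,\qquad S_{22}=\sum_t\mathbf V_tV_t^T .$$

Fix a factor path along which the ergodic averages converge. All stochastic orders refer to $P_X$.

*Step 1: the block $S_{11}$.* By (C2′), $\Lambda=\mathrm{cov}(W_t,\mathbf W_t)$ has rank $s$. The matrix

$$T'=\sum_t\begin{pmatrix}\Lambda\mathbf W_t\\H_{t-1}\end{pmatrix}(Z_t-\bar Z)^T$$

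is a fixed matrix times $S_{11}$. Since $H$ is iid and independent of $W$,

$$T'\,\mathrm{diag}(n^{-1}I_s,n^{-1/2}I_{R-s})=\begin{pmatrix}\Lambda\Lambda^T+o_p(1)&O_p(1)\\o_p(1)&n^{-1/2}\sum_tH_{t-1}H_t^T+o_p(1)\end{pmatrix}.$$

By the martingale central limit theorem, the lower right block converges in law to a matrix of independent standard normal variables. That matrix is almost surely invertible. Hence, with probability at least $3/4$ for large $n$,

$$d_1(S_{11})\le Cn,\qquad d_s(S_{11})\ge cn,\qquad d_R(S_{11})\ge c\sqrt n .\tag{A.5}$$

*Step 2: a conditional density.* Let $I$ be the set of multiples of $2k+1$ in $(k,n-k]$. Condition on $Z$ and on all $V_t$ with $t\notin I$. No product in $S_{22}$ involves two indices from $I$. The vector

$$\Xi=n^{-1/2}\Big(S_{21},S_{12},S_{22},\sum_tV_t\Big)$$

is therefore affine in $(V_u)_{u\in I}$, and so is conditionally Gaussian. Its entries have bounded second moments under $P_X$, so its conditional mean and covariance are $O_p(1)$.

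To bound the covariance from below, consider a linear functional of $\sqrt n\,\Xi$. Its gradient with respect to $V_u$ has the form

$$\gamma_0+\sum_{a=1}^k\big\{\beta_a(Z_{u+a}-\bar Z)+\beta_a'(Z_{u-a}-\bar Z^{(a)})+\gamma_aV_{u+a}+\gamma_a^TV_{u-a}\big\}.$$

Here $\gamma_0,\beta_a,\beta_a',\gamma_a$ are the coefficients of the functional, and $\bar Z^{(a)}$ is the mean of $Z_{t-a}$. The gradient is an affine function of $\zeta_u=(Y_{u+a})_{0<|a|\le k}$. With probability tending to one the sample means are bounded, and then the coefficients of this affine function have norm at least $c$ times that of the functional.

The $\zeta_u$, $u\in I$, are independent standard normal vectors with shifts $x_u$ satisfying $\sum_u|x_u|^2=O(n)$. By the law of large numbers, the smallest eigenvalue of

$$n^{-1}\sum_{u\in I}(1,\zeta_u^T)^T(1,\zeta_u^T)$$

is at least $c$ with probability tending to one. The same therefore holds for the conditional covariance of $\Xi$.

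Consequently, there is an event in the conditioning $\sigma$-field, of probability at least $1/2$, on which three things hold:

- the bounds (A.5) are satisfied;
- the conditional density of $\Xi$ is bounded below on each fixed bounded set, uniformly in $n$;
- the $|V_t|$ with $1-k\le t\le0$ or $n-k<t\le n$ sum to at most $\sqrt n$.

*Step 3: near rank deficiency.* Fix a small $\delta>0$. Require that $\|S_{21}\|\le\sqrt n$ and $|\sum_tV_t|\le\delta\sqrt n$. Require also that each of the $p-R$ columns of $(S_{12}^T,S_{22}^T)^T$ has norm at most $2\sqrt n$ and lies within distance $\delta$ of the column space of $(S_{11}^T,S_{21}^T)^T$.

That column space has codimension $kp-R$. By Fubini's theorem, the requirements define a bounded set of values of $\Xi$ with volume at least $c_\delta n^{-\kappa}$. By Step 2, they hold together with the event constructed there with probability at least $c'_\delta n^{-\kappa}$.

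In that case $\|n\bar{\mathbf V}\bar V^T\|\le C\delta$, and so

$$d_1(S)\le Cn,\quad d_s(S)\ge cn,\quad d_R(S)\ge c\sqrt n,\quad d_{R+1}(S)\le C\delta .$$

The ratio of consecutive singular values at index $R$ is thus at most $C\delta n^{-1/2}$. At index $s$ it is at least $cn^{-1/2}$, and at smaller indices it is at least $c$. For small $\delta$ this gives $\hat r>s$, which proves the conditional statement. Fatou's lemma gives the unconditional one. ∎
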